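\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}{Observation}
\newcommand{\pref}{\succ}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Forced Forks: \\ The Cost of Stability in Large Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Forced Forks}
\institute{}
\maketitle

\begin{abstract}
A community whose members prefer larger groups can always split stably between two alternatives, but not always between three.
One remedy is to expel some members and stabilize the rest.
We show that this remedy can be ruinous even when the population dwarfs the number of alternatives.
For every $\varepsilon>0$ there is a fixed number of alternatives and of preference types such that, for all large $n$, some monotonic profile of $n$ agents has no stable subcommunity of size $\varepsilon n$.
Our construction has the optimal dependence on the number of types, up to a constant factor.
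The loss is caused by large coordinated moves: with $m$ alternatives, $n/64$ agents can always be kept if at most $n/(12m)$ may move together.
When the number of alternatives is unrestricted and at most $k\le\sqrt n$ agents may move together, the number that can be kept in the worst case is $\Theta(n/k)$.
\end{abstract}

\section{Introduction}

Members of a party, a software project or a cryptocurrency care both about what their community decides and about how many people remain in it.
Abramowitz, Elkind, Grossi, Shapiro and Talmon~\cite{forking} model this by letting each agent rank pairs consisting of an alternative and a community size.
They prove that with two alternatives the agents can always be divided so that no group wants to move.
They also give three agents and three alternatives for which no such division exists.

Their counterexample is easy to repair, since any two of its three agents can be placed stably.
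One might therefore hope that the existence theorem nearly survives, in that a modest share of the agents is responsible for all the instability.
Removing troublesome agents through a forced fork is one of the directions proposed in~\cite{forking}, and we ask how many agents such a fork has to remove.

The hope is most plausible for a large population that faces a fixed menu of alternatives and holds a fixed number of opinions.
Every agent then has many substitutes.
Moreover, preferences depend only on head counts, so a community has no direct way to insist on the presence of any particular faction.
We show that almost everyone may have to leave nonetheless.
We also show that the outlook is much better when only small groups can coordinate a move.

\subsubsection*{Related Work}
Our question belongs to the study of group formation, and our tools come from cooperative game theory and stable matching.

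\subsubsection*{Group formation}
Games in which agents benefit from others choosing the same alternative were studied by Konishi, Le Breton and Weber~\cite{klw}.
Forking is also close to group activity selection with increasing ordinal preferences~\cite{darmann}.
Deciding whether a stable assignment exists is NP-complete when the number of alternatives is part of the input~\cite{forking,darmann}.
We know of no earlier bounds on expulsion in the forking model, beyond the loss of one third in the example of~\cite{forking}.

\subsubsection*{Removing agents}
In the roommates problem, Tan's theory of stable partitions~\cite{tan} shows that removing at most a third of the agents restores stability.
The closest precedent for our question is the remainder core of Kovalenkov and Wooders~\cite{kw}, which builds on work of Shubik and Wooders~\cite{sw}.
In a large game with boundedly many types, where groups of bounded size realize all gains from cooperation, it suffices to set aside a vanishing fraction of the players.
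In forking, the gains from size need never be exhausted, and we show that the fraction to be set aside can be arbitrarily close to one.

\subsubsection*{Rounding fractional solutions}
Scarf's lemma~\cite{scarf} yields fractional stable matchings in hypergraphs~\cite{af}.
Nguyen and Vohra~\cite{nv} and Cs\'aji~\cite{csaji} round such solutions by adjusting capacities, and Jiang, Munagala and Wang~\cite{jmw} round stable lotteries to approximately stable committees.
Our guarantees follow the same broad plan, except that we discard agents and require exact stability for those who remain.

\subsubsection*{Outline and Contributions}
Section~\ref{sec:model} gives the model.
Section~\ref{sec:positive} shows how many agents can always be kept, and Section~\ref{sec:negative} contains the main construction.
Section~\ref{sec:small} treats moves by small groups, and Section~\ref{sec:conclusions} lists open problems.
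For monotonic profiles with $n$ agents and $m\ge2$ alternatives, we prove the following.
\begin{itemize}
\item
For every $\tau$ and every $n\ge\tau$ there is a profile with at most $\tau$ preference types in which only $O(n/\sqrt\tau)$ agents can be kept.
Its number of alternatives depends on $\tau$ alone (Theorem~\ref{thm:main}).
Conversely, $n/\sqrt\tau$ agents can always be kept (Proposition~\ref{prop:types}).

\item
If at most $k$ agents may move together, then $\max\{n/(33k),(n-6km)/32\}$ agents can be kept (Theorem~\ref{thm:small}).
For $k\le\sqrt n$ and unrestricted $m$, no guarantee above $3n/k$ is possible (Theorem~\ref{thm:smalltight}).

\item
At least $2n/m$ agents can be kept (Proposition~\ref{prop:alternatives}).
For $m=2$ this is the existence statement of~\cite{forking}, and for $m=3$ it is exact whenever $3$ divides $n$.
\end{itemize}
Our guarantees are existence results, and we do not claim efficient algorithms.
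Nor do we determine the optimal dependence on $m$ as $m$ grows.

\section{Formal Model}\label{sec:model}

\subsubsection*{Setting}
There is a set $V$ of $n$ agents and a set of $m\ge2$ alternatives.
We write $[n]=\{1,\dots,n\}$.
For a vector $z$ and a set $G$ of its coordinates, $z(G)$ denotes $\sum_{w\in G}z_w$.

\subsubsection*{Agent Preferences}
As in~\cite{forking}, each agent $v$ has a strict total order $\pref_v$ on the pairs $(S,s)$, where $S$ is an alternative and $s\in[n]$ is a community size.
All orders in this paper are \emph{monotonic}: $(S,s)\pref_v(S,s')$ whenever $s>s'$.
A \emph{profile} lists the orders of all agents, and agents with the same order have the same \emph{type}.

\subsubsection*{Assignments}
A \emph{subcommunity} is a set $U\subseteq V$.
Agents outside $U$ are expelled: they do not count towards any size and take part in no move.
An \emph{assignment} $f$ of $U$ maps each agent of $U$ to an alternative.
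We put $n_S=|f^{-1}(S)|$ and say that an agent assigned to $S$ \emph{holds} the pair $(S,n_S)$.

\begin{definition}[Stable subcommunity]
Let $k$ be a positive integer.
An assignment $f$ of $U$ is \emph{$k$-stable} if no other assignment $f'$ of $U$ differs from $f$ on at most $k$ agents and gives each of those agents a strictly better pair.
It is \emph{stable} if it is $k$-stable for all $k$.
A subcommunity is \emph{$k$-stable} (\emph{stable}) if it has a $k$-stable (stable) assignment.
\end{definition}

We use two simple facts throughout. The argument for the first is from~\cite[Section~5]{forking}.

\begin{observation}\label{obs:basic}
(i) An assignment fails to be $k$-stable if and only if there are an alternative $S$ and a set $X\subseteq U\setminus f^{-1}(S)$ with $1\le|X|\le k$ whose members all prefer $(S,n_S+|X|)$ to the pairs they hold.
(ii) A $1$-stable assignment places agents of the same type at the same alternative.
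\end{observation}

\begin{proof}
(i) Such a set $X$ gains by moving to $S$.
Conversely, given a profitable move, let $S$ be an alternative that receives movers and let $X$ be the set of those movers.
The new size at $S$ is at most $n_S+|X|$, so monotonicity gives the claim.
(ii) If two agents of one type are at different alternatives, the one holding the worse pair gains by joining the other.
\qed\end{proof}

The three-agent example of~\cite{forking} can be scaled up.

\begin{example}\label{ex:three}
Take alternatives $A_0,A_1,A_2$ and $t$ agents of each type $i\in\{0,1,2\}$, with indices modulo $3$.
Type $i$ ranks the pairs $(A_{i+1},s)$ with $s>t$ first, the pairs $(A_i,s)$ second, and all other pairs last.
Within each tier, larger sizes come first.

Suppose that more than $2t$ agents have a stable assignment.
Then every type is present, and any two types together have more than $t$ agents.
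Each type is at a single alternative, and nobody holds a pair in the last tier.
If type $i$ is at $A_{i+1}$, it needs company, so type $i+1$ is there as well.
If type $i+1$ is at $A_{i+1}$, then so is type $i$, as it would otherwise move there.
Thus type $i$ is at $A_i$ exactly when type $i+1$ is not at $A_{i+1}$, which cannot hold for all three values of $i$.
Hence at most $2n/3$ agents can be kept.
\end{example}

\section{Finding Stable Subcommunities}\label{sec:positive}

We first establish the guarantees against which our construction should be measured.

\subsection{Thresholds}

We use the following form of Scarf's lemma~\cite{scarf}; see~\cite{af} and~\cite[Lemma~2.7]{csaji}.

\begin{lemma}[Scarf]\label{lem:scarf}
Let $(G_P)$ be a finite indexed family of nonempty subsets of $V$, and let each $v\in V$ strictly order the indices $P$ with $v\in G_P$.
There are weights $x_P\ge0$ such that the load $\sum_{P:v\in G_P}x_P$ of each agent $v$ is at most $1$, and the following holds.
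For each $P$, some $v\in G_P$ has load $1$ and ranks every $Q$ with $v\in G_Q$ and $x_Q>0$ at least as high as $P$.
\end{lemma}

Fix an integer-valued \emph{quota} function $q$ with $q(1)=1$ and $q(s)\ge s$.
A \emph{proposal} is a triple $P=(S,s,G)$, where $S$ is an alternative, $s\in[n]$, and $G\subseteq V$ has $q(s)$ members.
We call $s_P=s$ its \emph{size} and $G_P=G$ its \emph{group}.
This section uses only $q(s)=s$; larger quotas will provide spare members in Section~\ref{sec:small}.

\begin{lemma}\label{lem:thresholds}
There are weights $x_P\ge0$ on the proposals and a pair $\theta_v$ for each agent $v$ such that:
\begin{enumerate}
\item[(a)] every agent has load $1$;
\item[(b)] if $P=(S,s,G)$ and $x_P>0$, then $(S,s)\succeq_v\theta_v$ for all $v\in G$;
\item[(c)] for every pair $(S,s)$, fewer than $q(s)$ agents $v$ have $(S,s)\pref_v\theta_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
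Let each agent rank the proposals containing it by their pairs $(S,s)$, with ties broken arbitrarily, and apply Lemma~\ref{lem:scarf}.
The proposals $(S,1,\{v\})$ give~(a).
Let $\theta_v$ be the worst pair for $v$ among the proposals of positive weight that contain $v$, which gives~(b).
If $q(s)$ agents violated~(c), they would form a proposal $(S,s,G)$ that each of its members ranks above one of its proposals of positive weight.
This contradicts Lemma~\ref{lem:scarf}.
\qed\end{proof}

We call $\theta_v$ the \emph{threshold} of $v$, and we call $P$ \emph{active} if $x_P>0$.
The \emph{mass} of a family $\PP$ of proposals is $\mu(\PP)=\sum_{P\in\PP}x_P|G_P|$.
By~(a), the active proposals have total mass $n$.

\begin{lemma}\label{lem:packing}
Take active proposals with pairwise disjoint groups, and let $U$ be the union of these groups.
If $q(s)=s$ for all $s$, then $U$ is stable.
If $q(s)=s$ for all $s\le2k$ and the chosen proposals have size at most $k$, then $U$ is $k$-stable.
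\end{lemma}

\begin{proof}
Assign each group to the alternative of its proposal.
If two groups, of sizes $s$ and $s'$, had the same alternative $S$, then $s+s'$ agents would prefer $(S,s+s')$ to their thresholds, contrary to~(c).
So every agent holds the pair of its proposal, which is at least as good as its threshold.
Suppose that a set $X$ gains by moving to $S$.
Then the members of $X$ and the $n_S$ agents already at $S$ all prefer $(S,n_S+|X|)$ to their thresholds, again contrary to~(c).
In the second statement $|X|\le k$, so both uses of~(c) involve sizes of at most $2k$.
\qed\end{proof}

\subsection{Few Types}

The next proof uses the greedy rule that Lehmann, O'Callaghan and Shoham~\cite{los} introduced for combinatorial auctions.

\begin{proposition}\label{prop:types}
Every monotonic profile with $\tau$ types has a stable subcommunity of at least $n/\sqrt\tau$ agents.
\end{proposition}

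\begin{proof}
Apply Lemma~\ref{lem:thresholds} with $q(s)=s$.
Let $u$ and $v$ have the same type, with $\theta_u$ at least as good as $\theta_v$.
If an active proposal $(S,s,G)$ contained $u$ but not $v$, then all of $G\cup\{v\}$ would prefer $(S,s+1)$ to their thresholds, contrary to~(c).
As $u$ and $v$ both have load $1$, they lie in the same active proposals.
So the group of an active proposal $P$ consists of some number $\tau_P$ of whole types.

Repeatedly select a remaining active proposal $P$ that maximizes $|G_P|/\sqrt{\tau_P}$, and discard the family $\PP$ of remaining active proposals whose groups meet $G_P$, including $P$.
By~(a), $\sum_{Q\in\PP}x_Q\le\tau_P$ and $\sum_{Q\in\PP}x_Q\tau_Q\le\tau$.
The Cauchy--Schwarz inequality gives
\[
\mu(\PP)\le\frac{|G_P|}{\sqrt{\tau_P}}\sum_{Q\in\PP}x_Q\sqrt{\tau_Q}
\le\frac{|G_P|}{\sqrt{\tau_P}}\sqrt{\tau_P\,\tau}=|G_P|\sqrt\tau .
\]
The discarded masses sum to $n$.
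Hence the selected groups, which are disjoint, contain at least $n/\sqrt\tau$ agents, and Lemma~\ref{lem:packing} applies.
\qed\end{proof}

\subsection{Few Alternatives}

\begin{proposition}\label{prop:alternatives}
Every monotonic profile with $m\ge2$ alternatives has a stable subcommunity of at least $2n/m$ agents.
For $m=3$ and $n$ divisible by $3$, this bound is best possible.
\end{proposition}

\begin{proof}
Again take $q(s)=s$.
If $(S,s,G)$ and $(S,s',G')$ are active and $s\le s'$, then $G\subseteq G'$.
Otherwise at least $s'+1$ agents would prefer $(S,s'+1)$ to their thresholds.
Thus the active groups at $S$ form a chain.
Let $a_S(v)$ be the total weight of those that contain $v$.
For each $\xi\in(0,1)$, the set $\{v:a_S(v)>\xi\}$ is then either empty or a member of this chain.

Choose distinct alternatives $S,S'$ and a number $\xi\in(0,1)$ uniformly at random.
The sets $\{v:a_S(v)>\xi\}$ and $\{v:a_{S'}(v)>1-\xi\}$ are disjoint, because $a_S(v)+a_{S'}(v)\le1$.
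By~(a), each agent lies in their union with probability $2/m$.
Lemma~\ref{lem:packing} gives the bound, and Example~\ref{ex:three} gives tightness.
\qed\end{proof}

\section{Expelling Almost Everyone}\label{sec:negative}

In Example~\ref{ex:three}, a community of more than $t$ agents must contain two types, so its size reveals who is in it.
This device breaks down once most agents may be expelled.
The types can then be thinned out in any proportions, and a shortage of one type can be made up by a surplus of another.

We overcome this by treating size as a currency.
Each alternative promises payoffs to certain types, and it is attractive only if its community is large enough to pay for them.
Types that use an alternative in the absence of one of their partners must still pay the partner's share, so they do better on their own.
Stability therefore forces every community to have exactly the intended types, whatever their numbers.
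This lets a forking problem imitate a game with transferable utility.

\subsection{A Game with Transfers}

Fix $r\ge2$ and let $N=r(r+1)/2$.
Let $W$ be a set of $N$ elements, partitioned into rows $R_1,\dots,R_r$ with $|R_j|=j$.

\begin{definition}[Team]
The \emph{home row} of a nonempty set $G\subseteq W$ is the row of lowest index that $G$ meets.
The set $G$ is a \emph{team} if it has at most one element in each other row.
These other elements are its \emph{guests}.
\end{definition}

A team with home row $R_i$ has at most $i+(r-i)=r$ elements.
The teams of size $r$ form the classical triangular intersecting family, which is a special case of the crumbling walls of Peleg and Wool~\cite{pw}.
We give all teams values as follows. For $0\le j\le r$, put
\[
c_j=2r^2(r^2+1)^{r-j},\qquad d_j=r^2c_j,\qquad D_j=\sum_{l=j+1}^{r}d_l=c_j-2r^2 .
\]
A team $G$ with $a$ elements in its home row $R_i$ has \emph{value}
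\[
h(G)=c_i\,a(a-1)+\sum_{j>i:\ G\cap R_j\ne\emptyset}d_j .
\]
Singletons have value $0$.
With $H=c_0$, every team satisfies $0\le h(G)\le d_i+D_i\le H$.

The point of these values is that two disjoint teams can never coexist, however they share their earnings.

\begin{lemma}\label{lem:wall}
Let $T$ and $T'$ be disjoint teams, and let $z\in\mathbb R^{T\cup T'}$ satisfy $z(T)\le h(T)$ and $z(T')\le h(T')$.
Then some team $G\subseteq T\cup T'$ has $z(G)\le h(G)-r$.
\end{lemma}

\begin{proof}
We find weights $\beta_G\ge0$ on the teams inside $T\cup T'$ such that each element of $T\cup T'$ is covered with total weight $1$, and the \emph{gain}
\[
\sum_G\beta_Gh(G)-h(T)-h(T')
\]
is at least $2r^2$.
This suffices.
Indeed, $\sum_G\beta_Gz(G)=z(T)+z(T')$, so $\sum_G\beta_G(h(G)-z(G))\ge2r^2$, while $\sum_G\beta_G\le|T\cup T'|\le2r$.

Let the home rows of $T$ and $T'$ be $R_i$ and $R_j$, where $i\le j$ without loss of generality.
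Put $B=T'\cap R_j$ and $a=|B|$, so that
\[
h(T')\le c_j\,a(a-1)+D_j .
\]
In each case below, the elements left uncovered become singletons of weight $1$.

\emph{Case 1: $i=j$.}
Let $a'=|T\cap R_j|$, and give weight $1$ to $(T\cup T')\cap R_j$.
The gain is at least $2aa'c_j-2D_j\ge2(c_j-D_j)=4r^2$.

\emph{Case 2: $i<j$ and $T$ has no guest in $R_j$.}
Pick $w\in B$ and give weight $1$ to $T\cup\{w\}$, which has value $h(T)+d_j$.
The gain is at least $d_j-c_jr(r-1)-D_j=rc_j-D_j\ge2r^2$.

\emph{Case 3: $i<j$ and $T$ has a guest $u\in R_j$.}
Give weight $a/(a+1)$ to $B\cup\{u\}$.
For each of the $a+1$ elements $w\in B\cup\{u\}$, give weight $1/(a+1)$ to $(T\setminus\{u\})\cup\{w\}$, which has value $h(T)$.
Every element of $T\cup B$ is covered with weight $1$, and the total value is $h(T)+c_ja^2$.
The gain is at least $c_ja-D_j\ge2r^2$.
\qed\end{proof}

\subsection{The Profile}\label{sec:profile}

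Let $t$ be a positive integer.
For each $w\in W$ take a \emph{class} of at most $t$ agents.
Put
\[
L=H+r,\qquad \lambda=NL,\qquad Y=r\lambda+H .
\]
There is a default alternative $A_0$.
There is also an alternative $A_{G,y}$ for every team $G$ and every vector $y\in\{L,L+1,\dots,Y\}^G$.
Since $Y=2^{O(r\log r)}$, the number of alternatives is at most
\[
1+2^NY^r=2^{O(r^2\log r)},
\]
and it does not depend on $t$.
Call the pair $(A_{G,y},s)$ \emph{viable} if
\[
y(G)\le\frac{\lambda s}{t}+h(G).
\]
The agents of class $w$ share an order with three tiers, listed from best to worst:
\begin{enumerate}
\item the viable pairs $(A_{G,y},s)$ with $w\in G$, by decreasing $y_w$ and then by decreasing $s$;
\item the pairs $(A_0,s)$, by decreasing $s$;
\item all other pairs, by decreasing $s$.
\end{enumerate}
Remaining ties are broken by a fixed order on the alternatives.
A viable pair stays viable when $s$ grows, so these orders are monotonic.

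\begin{lemma}\label{lem:profile}
In this profile, every $rt$-stable subcommunity has fewer than $(r+1)t$ agents.
\end{lemma}

\begin{proof}
Fix an $rt$-stable assignment of a subcommunity $U$.
Let $t_w$ be the number of agents of class $w$ in $U$, and put $e_w=\lambda t_w/t\in[0,\lambda]$.
Nobody holds a pair in the third tier, since such an agent would move to $A_0$.
By Observation~\ref{obs:basic}(ii), each class with $t_w>0$ is at a single alternative.
Call $w$ \emph{engaged} if $t_w>0$ and this alternative is some $A_{G,y}$.
In that case $w\in G$, and we call $p_w=y_w$ the payoff of $w$.
Stability has the following consequence.

\begin{itemize}
\item[$(*)$]
Let $A_{G,y}$ be an alternative with $t_w>0$ for all $w\in G$ and $y(G)\le e(G)+h(G)$.
Then some engaged $w\in G$ has $p_w\ge y_w$.
\end{itemize}
Suppose not.
Then none of the agents of the classes in $G$ is at $A_{G,y}$.
There are at most $rt$ of them, and by moving there together they obtain a viable pair that they all prefer.
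This proves $(*)$.

\emph{Step 1: each engaged class earns nearly what it could earn alone.}
If $w$ is engaged, then
\begin{equation}\label{eq:alone}
p_w>e_w-1 .
\end{equation}
Otherwise $L\le p_w+1\le e_w\le Y$, and $(*)$ fails for $G=\{w\}$ and $y_w=p_w+1$.

\emph{Step 2: no partner is missing.}
Suppose that $A_{G,y}$ is occupied, and let $G'\subseteq G$ be the set of classes assigned to it.
The pair held there is viable, so
\[
y(G)\le e(G')+h(G)\le e(G')+H .
\]
If $G'\ne G$, then \eqref{eq:alone} gives
\[
y(G)\ge p(G')+L>e(G')-r+L=e(G')+H,
\]
a contradiction.
Hence $G'=G$.
Writing $z_w=p_w-e_w$ for engaged $w$, we obtain $z(G)\le h(G)$.

\emph{Step 3: at most one alternative other than $A_0$ is occupied.}
Suppose that two are.
By Step~2, their teams $T$ and $T'$ are disjoint, consist of engaged classes, and satisfy the hypothesis of Lemma~\ref{lem:wall}.
So some team $G\subseteq T\cup T'$ has $z(G)\le h(G)-r$.
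Put $y_w=p_w+1$ for $w\in G$.
Since $|G|\le r$,
\[
y(G)=e(G)+z(G)+|G|\le e(G)+h(G)\le Y .
\]
In particular every $y_w$ lies between $L$ and $Y$, so $A_{G,y}$ is an alternative.
It violates~$(*)$.

\emph{Step 4: counting.}
By Step~3, at most $r$ classes are engaged, and they contribute at most $rt$ agents.
Any other class $w$ has $e_w<L$, since otherwise $(*)$ fails for $G=\{w\}$ and $y_w=L$.
Such a class has $t_w<Lt/\lambda=t/N$.
Together these classes contribute fewer than $t$ agents.
\qed\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{thm:main}
For every $r\ge2$ there is a number $m=2^{O(r^2\log r)}$ with the following property.
For every $n\ge r(r+1)/2$, there is a monotonic profile with $n$ agents, $m$ alternatives and at most $r(r+1)/2$ types in which every stable subcommunity has fewer than
\[
\frac{2n}{r}+r+1\le\frac{4n}{r}
\]
agents.
\end{theorem}

\begin{proof}
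Divide the agents into $N$ classes of size at most $t=\lceil n/N\rceil$, and apply Lemma~\ref{lem:profile}.
We have $(r+1)t<(r+1)(n/N+1)=2n/r+r+1$, and $r+1=2N/r\le2n/r$.
\qed\end{proof}

Taking $r\ge4/\varepsilon$ shows that a fixed number of alternatives and types can force the expulsion of more than a $1-\varepsilon$ fraction of an arbitrarily large population.
For $\tau\ge3$, taking the largest $r$ with $r(r+1)/2\le\tau$ shows that Proposition~\ref{prop:types} is tight up to a constant factor for all $n\ge\tau$.
The ratio between the two bounds tends to $\sqrt2$ if we let $n$ and then $\tau$ tend to infinity.

\section{Forking with Limited Coordination}\label{sec:small}

The moves used in Lemma~\ref{lem:profile} involve whole classes, and hence a fixed fraction of the population.
We now ask how many agents can be kept when at most $k$ may move together.

The difficulty is that a few movers can join a large community, so limiting the size of moves does not limit the size of the relevant proposals.
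We let large proposals recruit spare members.
We then expel every recruit who might be tempted by a slightly enlarged version of another community.
Throughout this section, we apply Lemma~\ref{lem:thresholds} with the quota
\[
q(s)=\max\{s,\,2s-2k\}.
\]

\begin{lemma}\label{lem:halo}
Let $c\ge1$, and let $\PP$ be a family of active proposals whose sizes $s$ satisfy $k<s\le c\,(q(s)-s+1)$.
Then there is a $k$-stable subcommunity of at least $\mu(\PP)/(16c)$ agents.
\end{lemma}

\begin{proof}
Define the \emph{reach} of $P=(S,s,G)\in\PP$ by
\[
Z_P=\begin{cases}
\{v\in V:(S,s+k)\pref_v\theta_v\} & \text{if } s+k\le n,\\
V & \text{otherwise.}
\end{cases}
\]
We have $|Z_P|<2s$.
In the first case this follows from Lemma~\ref{lem:thresholds}(c), as $q(s+k)=2s$, and in the second from $n<s+k<2s$.
By Lemma~\ref{lem:thresholds}(b), $Z_P$ contains the group of every active proposal at $S$ of size at most $s$, including $G_P$.

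Sample each $P\in\PP$ independently with probability $\rho x_P$, where $\rho=1/(4c)$.
For a sampled $P$, let $b_P$ be the number of agents of $G_P$ in the reach of some other sampled proposal.
Say that $P$ \emph{survives} if $b_P\le q(s_P)-s_P$.
In that case, choose exactly $s_P$ agents of $G_P$ outside all these reaches and assign them to the alternative of $P$.
Let $U$ be the set of all chosen agents.

The chosen sets are disjoint, because each group lies in its own reach.
If two sampled proposals $P,Q$ share an alternative and $s_P\le s_Q$, then $G_P\subseteq Z_Q$, so $P$ does not survive.
Thus the survivors have distinct alternatives.
Each agent of $U$ therefore holds the pair of its proposal, which is at least as good as its threshold.

We check that this assignment is $k$-stable.
Suppose that a set $X$ of at most $k$ agents gains by moving to $S$.
If $S$ is unoccupied, then $|X|=q(|X|)$ agents prefer $(S,|X|)$ to their thresholds, contrary to Lemma~\ref{lem:thresholds}(c).
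Otherwise $S$ is occupied by a survivor $P$, of size $s$, say.
Any $v\in X$ was chosen for another proposal, so $v\notin Z_P$.
Then $s+k\le n$ and $\theta_v\succeq_v(S,s+k)\succeq_v(S,s+|X|)$, so $v$ does not gain.

It remains to estimate $|U|$.
A sampled proposal that does not survive has $b_P\ge q(s_P)-s_P+1\ge s_P/c$.
Hence
\[
|U|\ge\sum_{P\text{ sampled}}(s_P-c\,b_P).
\]
Let $\sigma=\sum_{P\in\PP}x_Ps_P$.
Since $q(s)\le2s$, we have $\sigma\ge\mu(\PP)/2$.
By independence, and because every agent has load $1$,
\[
\mathbb E\sum_{P\text{ sampled}}b_P
\le\rho^2\sum_{Q\in\PP}x_Q\sum_{v\in Z_Q}\ \sum_{P:v\in G_P}x_P
=\rho^2\sum_{Q\in\PP}x_Q|Z_Q|\le2\rho^2\sigma .
\]
Therefore $\mathbb E|U|\ge\rho\sigma-2c\rho^2\sigma=\sigma/(8c)\ge\mu(\PP)/(16c)$.
\qed\end{proof}

\begin{theorem}\label{thm:small}
For every $k\ge1$, every monotonic profile with $n$ agents and $m$ alternatives has a $k$-stable subcommunity of at least
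\[
\max\Bigl\{\frac{n}{33k},\ \frac{n-6km}{32}\Bigr\}
\]
agents. In particular, $n/64$ agents can be kept if $k\le n/(12m)$.
\end{theorem}

\begin{proof}
Let $u$ be the largest size of a $k$-stable subcommunity.

Consider first the active proposals of size at most $k$.
Repeatedly select a largest remaining one, $P$, and discard those whose groups meet $G_P$.
The discarded proposals have total weight at most $|G_P|$, and so mass at most $k|G_P|$.
By Lemma~\ref{lem:packing}, the selected groups form a $k$-stable subcommunity.
Thus the active proposals of size at most $k$ have mass at most $ku$.

Every $s>k$ satisfies $s\le2k\,(q(s)-s+1)$.
By Lemma~\ref{lem:halo} with $c=2k$, the remaining active proposals have mass at most $32ku$.
Hence $n\le33ku$.

For the second bound we may assume $n>6km$, so that $4k\le n$.
Every member of an active proposal at $S$ of size less than $4k$ prefers $(S,4k)$ to its threshold.
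There are fewer than $q(4k)=6k$ such agents for each $S$, and each has load $1$.
So the active proposals of size at least $4k$ have mass at least $n-6km$.
Their sizes satisfy $s\le2(s-2k+1)=2(q(s)-s+1)$, and Lemma~\ref{lem:halo} with $c=2$ gives $u\ge(n-6km)/32$.
\qed\end{proof}

The second bound shows that, once $n\ge12m$, a loss like that of Theorem~\ref{thm:main} for large $r$ requires moves by more than $n/(12m)$ agents.
The first bound is optimal up to a constant factor when $k\le\sqrt n$ and alternatives are plentiful.

\begin{theorem}\label{thm:smalltight}
For all $n$ and $1\le k\le\sqrt n$, there is a monotonic profile with $n$ agents in which every $k$-stable subcommunity has at most $3n/k$ agents.
For fixed $k$, the profile has $O(n)$ alternatives.
\end{theorem}

\begin{proof}
The case $k=1$ is trivial.
Otherwise let $r=k$, and divide the agents into $\lceil n/N\rceil$ blocks of at most $N=k(k+1)/2$ agents.
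Give each block its own copy of the profile of Section~\ref{sec:profile} with $t=1$, including its own default alternative.
Sizes now range over $[n]$, and each agent places all pairs involving the alternatives of other blocks in its third tier.

In a $k$-stable assignment nobody holds a pair in the third tier, so the blocks do not mix.
The restriction to each block is therefore $k$-stable, and by Lemma~\ref{lem:profile} it has at most $k$ agents.
The total is at most $k\lceil n/N\rceil\le2n/(k+1)+k\le3n/k$.
\qed\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

With two alternatives, a community with monotonic preferences can keep all its members and still be stable, and with three it can keep two thirds of them.
No positive fraction can be promised for every fixed number of alternatives, however large the population.
How much is lost depends on how many agents can act together.
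Against individual moves a constant fraction can always be kept, and against moves by $k\le\sqrt n$ agents the worst-case fraction, over all numbers of alternatives, is of order $1/k$.

Several questions remain.
(1) The fraction that can be kept with $m$ alternatives, for large $n$, lies between $2/m$ and $O(\sqrt{\log\log m/\log m})$ by Proposition~\ref{prop:alternatives} and Theorem~\ref{thm:main}.
Is it polynomial or polylogarithmic in $m$?
(2) Our guarantees rest on Scarf's lemma.
Can subcommunities of comparable size be found in polynomial time?
(3) What is the best constant for $k=1$?
(4) We have assumed truthful reports.
How many agents can be kept by a rule under which nobody can escape expulsion by misreporting?

\end{document}
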